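\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ua}{\underline{\alpha}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{On global reaching of sliding surfaces\\ by controls that fade away from them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies the system $\dot x=Ax+Bu$ with the smoothed sliding mode control $u_i=-\alpha_i|x|\phi(s_i)$, $s=Cx$, whose profile $\phi$ fades at infinity. The profile may be $\xi e^{-|\xi|}$, as proposed by Fominyh, or may vanish outside a small interval. We ask when such a control brings every trajectory to a thin layer around the surface $s=0$. The matrix $CB$ is assumed diagonally stable, the pair $(C,A)$ observable and the gains large. The answer is governed by the largest real root $\lambda_*$ of the characteristic polynomials of the free motion and of all partial and full sliding motions. If $\lambda_*>0$, some trajectory never enters the layer. If $\lambda_*<0$, all trajectories are captured by it, even for an unstable plant. Under a further generic observability condition the worst capture time from the ball of radius $R$ is then asymptotic to $\ln R/|\lambda_*|$, independently of the gains and the profile. If $\lambda_*=0$, no logarithmic bound holds. A surface with $\lambda_*<0$ is constructed explicitly whenever $B$ has full column rank and $A$ has no nonnegative real eigenvalue.
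\end{abstract}

\section{Introduction}

A sliding mode control has to bring the state to a chosen surface before it can keep the state there. Usually this is achieved by domination: at every point off the surface, or off a boundary layer around it, the control outweighs the drift. This principle underlies the classical theory \cite{Utkin92}, its continuous versions \cite{SlotineSastry,Bessa} and recent estimates of the reaching time for several inputs \cite{Coutinho}. With several inputs one also needs a condition on their interaction, and a standard one is diagonal stability \cite{Hsu,KB}.

In paper \cite{Fominyh}, Section 7, the relay feedback for the system $\dot x=Ax+Bu$ is replaced, for the sake of differentiability, by
\begin{equation}\label{eq:u1}
u_i=-\alpha_i|x|\,s_i(x)\,e^{-|s_i(x)|},\qquad i=\overline{1,m},\qquad s(x)=Cx-b .
\end{equation}
This control gives up domination, since its $i$-th component is practically switched off far from the hyperplane $s_i=0$. It is remarked there, without proof, that for any fixed gains some initial point is not brought to a small vicinity of the surface. However, the free motion may itself carry the state to one of the hyperplanes, the motion along that hyperplane may carry it to another one, and so on. So it is natural to ask: \emph{for which plants and surfaces does a fading control work from every initial point, and how long does it take?}

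This paper answers the question for surfaces through the origin, a diagonally stable matrix $CB$, an observable pair $(C,A)$ and large gains. All trajectories starting in the ball of radius $R$ are captured by a thin layer within time $O(\ln R)$ if and only if
\begin{equation}\label{eq:crit}
\begin{gathered}
A\ \text{has no eigenvalue in }[0,\infty),\ \text{and}\\
\text{all principal minors of } C(\lambda E-A)^{-1}B\ \text{are positive for all real }\lambda\geqslant0 .
\end{gathered}
\end{equation}
Nonreal unstable poles and zeros are allowed. In particular, the remark from \cite{Fominyh} does not hold in general. Condition \eqref{eq:crit} means that a certain real root $\lambda_*$ is negative, and generically the worst capture time is then asymptotic to $\ln R/|\lambda_*|$. If $\lambda_*>0$, some trajectory is never captured. If $\lambda_*=0$, capture may depend on the profile of the control. The results cover a class of profiles which includes controls vanishing identically outside arbitrarily thin strips.

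Let us discuss the closest earlier work. For variable structure systems with a scalar control, hitting conditions which forbid nonnegative real characteristic roots are classical; see the survey \cite{Utkin77}. Real eigenvalues play a similar role in controllability under conic constraints \cite{Brammer,AFO,EC}, and the duality used in Section 4 is in the spirit of these works. Positivity of the principal minors of the transfer matrix for \emph{large} real $\lambda$ is a known uniqueness condition for relay systems \cite{Lootsma}. Nonmonotone smoothing of a switch is known to create additional sliding motions \cite{NJ}. We are not aware of a global reaching criterion or a sharp reaching time for fading controls, even with one input.

Two effects prevent one from simply repeating the scalar hitting argument $m$ times. First, the decreasing part of the profile supports repelling sliding motions outside the layer. A trajectory can follow them, leave them and return, so it is not governed by any one linear system. We treat all such motions at once by a Lyapunov function whose spectral parameter runs along the real axis (Section 4). Second, arrival at a new hyperplane can throw the state off those reached before. We show that this happens only a bounded number of times (Section 5). Section 6 constructs the slowest trajectories and states the main result, Theorem \ref{th:main}. Section 7 deals with the choice of the surface.

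\section{Basic definitions and notations}

For a vector $x$ put $|x|=\sum_i|x_i|$ and $\|x\|_\infty=\max_i|x_i|$. Inequalities between vectors are componentwise, $\mathbf 1$ is a row of ones and $E$ is an identity matrix. Let $M=\{1,\dots,m\}$. For $I,J\subset M$ the matrix $B_I$ consists of the columns of $B$ with indices in $I$, the matrix $C_I$ consists of the corresponding rows of $C$, and $D_{IJ}$ is the submatrix of $D$ with rows $I$ and columns $J$. An empty determinant equals $1$. The letters $K$ and $c$ denote positive constants which may change from line to line. A polynomial is called Hurwitz if all its roots have negative real parts.

\begin{definition}
A real square matrix is a \emph{P-matrix} if all its principal minors are positive. A matrix $D$ is \emph{diagonally stable} if $PD+D^\top P$ is positive definite for some $P=\diag(p_1,\dots,p_m)$ with $p_i>0$.
\end{definition}

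Principal submatrices of a diagonally stable matrix are diagonally stable and have their spectra in the open right half-plane. Hence such a matrix is a P-matrix. We use the following classical fact \cite{GN,CPS}: for every P-matrix $Z$ there is a row $\eta>0$ with $\eta Z>0$.

\begin{definition}
An odd function $\phi\in C^1(\mathbb R)$ is a \emph{fading profile} if for some $r,k>0$:

i) $\phi'>0$ on $[0,r)$, $\phi\geqslant0$ on $[r,\infty)$, and $\phi'(\xi)<0$ whenever $\xi>r$ and $\phi(\xi)>0$;

ii) $\int_\xi^\infty\phi(t)\,dt\leqslant k\phi(\xi)$ for all $\xi\geqslant r$.
\end{definition}

The profile $\xi e^{-|\xi|}$ of control \eqref{eq:u1} is fading, with $r=1$, $k=2$. So is $\xi\,(\max\{0,h^2-\xi^2\})^2$ for any $h>0$, with $r=h/\sqrt5$, $k=h$.

A fading profile is nonincreasing and integrable on $[r,\infty)$, so $\xi\phi(\xi)$ is bounded. Also $|\phi(\xi)|\leqslant K|\xi|$ everywhere, and $\phi(\xi)\geqslant c_0\xi$ on $[0,r]$ for some $c_0>0$. The even function $\Phi(\xi)=\int_0^\xi\phi(t)\,dt$ has a finite limit $\Phi(\infty)$.

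\section{Statement of the problem}

Let $\phi$ be a fading profile. Consider the system
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad u_i=-\alpha_i|x|\,\phi(s_i(x)),\quad i=\overline{1,m},\qquad s(x)=Cx-b,
\end{equation}
where $x\in\mathbb R^n$ and $\alpha_i>0$. Put $\ua=\min_i\alpha_i$. The ratios of the gains are not restricted. The right-hand side is locally Lipschitz and grows at most linearly, so solutions are unique and exist for all $t\geqslant0$. Throughout Sections 3--6 we assume that
\begin{equation}\tag{D}
D=CB\ \text{ is diagonally stable.}
\end{equation}
For $m=1$ this means $CB>0$.

Fix $\varepsilon\in(0,r)$ and call the set $\{x:\|s(x)\|_\infty\leqslant\varepsilon\}$ the \emph{layer}. A trajectory is \emph{captured} if it lies in the layer from some moment on. Denote by $\tau(x_0)\in[0,\infty]$ the least such moment for the trajectory with $x(0)=x_0$, and put
\[
T(R)=\sup_{|x_0|\leqslant R}\tau(x_0).
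\]
The problem is to decide whether all trajectories are captured, and to find the growth of $T(R)$ as $R\to\infty$. The gains may be large, but they must not depend on $R$.

Put $G(\lambda)=C(\lambda E-A)^{-1}B$ and for $I\subset M$ define
\[
\Delta_I(\lambda)=\det\begin{pmatrix}\lambda E-A&-B_I\\ C_I&0\end{pmatrix}=\det(\lambda E-A)\,\det G_{II}(\lambda).
\]
Since $\lambda G(\lambda)\to D$ as $\lambda\to\infty$, this polynomial has degree $n-\#I$ and leading coefficient $\det D_{II}>0$. As we shall see, up to this factor it is the characteristic polynomial of the ideal sliding motion on $C_Ix=0$ with the other controls switched off. Define
\[
\lambda_*=\max\{\lambda\in\mathbb R:\ \Delta_I(\lambda)=0\ \text{for some }I\subset M\}.
\]
This number exists because one of $\Delta_\emptyset$, $\Delta_{\{1\}}$ has odd degree. All the $\Delta_I$ are positive on $(\lambda_*,\infty)$. Therefore $\lambda_*<0$ is equivalent to \eqref{eq:crit}.

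Some statements use one of two further conditions.
\begin{itemize}
\item[(O1)] The subspace $\ker C$ contains no eigenvector of $A$ with eigenvalue $\lambda_*$.
\item[(O2)] If $I\ne M$, $\lambda\in\mathbb C$ and complex vectors $v,w$ satisfy $(\lambda E-A)v=B_Iw$, $Cv=0$, then $v=0$.
\end{itemize}

\begin{remark}
Condition (O2) implies observability of $(C,A)$, which implies (O1). For $m=1$ condition (O2) is just observability. In general it says that the sliding motion on $\ker C$ is observable from each single component of the equivalent control $-D^{-1}CAx$. For given $B$ and $C$ this holds for generic $A$.
\end{remark}

\section{Reduction to a linear system with sign constraints}

Fix $I\subset M$ and put $J=M\setminus I$. Let $\Pi=E-B_ID_{II}^{-1}C_I$ be the projector onto $\ker C_I$ along the range of $B_I$, and put $y=\Pi x$. Then
\begin{equation}\label{eq:split}
x=y+B_ID_{II}^{-1}C_Ix,
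\end{equation}
and along the trajectories of \eqref{eq:sys} one has
\begin{equation}\label{eq:red}
\dot y=Fy+Hu_J+d_1,\qquad C_Jx=Ny+d_2,\qquad |d_1|+|d_2|\leqslant K|C_Ix|.
\end{equation}
Here $F=\Pi A|_{\ker C_I}$, $H=\Pi B_J$ and $N=C_J|_{\ker C_I}$. The controls $u_I$ have disappeared, and $K$ depends only on $A,B,C$. Put $\Gamma(\lambda)=N(\lambda E-F)^{-1}H$.

\begin{lemma}\label{lem:alg}
One has $\Delta_I(\lambda)=\det D_{II}\det(\lambda E-F)$. If $J\neq\emptyset$, then $NH$ and $\Gamma(\lambda)$, $\lambda>\lambda_*$, are P-matrices. If in addition \textup{(O2)} holds, then the pair $(N,F)$ is observable.
\end{lemma}

\begin{proof}
Let $Q\subset J$. In the coordinates $(y,C_Ix)$ the matrix defining $\Delta_{I\cup Q}$ takes the form
\[
\begin{pmatrix}\lambda E-F&*&0&-H_Q\\ {*}&*&-D_{II}&*\\ 0&E&0&0\\ N_Q&*&0&0\end{pmatrix}.
\]
The third block row and the third block column eliminate all the blocks $*$. Hence
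\[
\Delta_{I\cup Q}(\lambda)=\det D_{II}\,\det(\lambda E-F)\,\det\Gamma_{QQ}(\lambda).
\]
The case $Q=\emptyset$ is the first claim. It follows that $\det\Gamma_{QQ}=\Delta_{I\cup Q}/\Delta_I>0$ on $(\lambda_*,\infty)$. Since $\lambda\Gamma(\lambda)\to NH$, the minor $\det(NH)_{QQ}$ is the ratio of the leading coefficients of these two polynomials, so it is positive.

Finally, let $C_Iv=0$, $Fv=\lambda v$ and $Nv=0$. Then $Cv=0$ and $\Pi(\lambda E-A)v=0$, that is, $(\lambda E-A)v=B_Iw$ for some $w$. Condition (O2) gives $v=0$.
\end{proof}

As long as a trajectory does not cross the hyperplane $s_j=0$, the control $u_j$ keeps the sign opposite to that of $s_j$. The next lemma shows that sign information alone forces decay. It requires neither stability of $F$ nor a bound on the input.

\begin{lemma}\label{lem:sweep}
Let $\gamma>0$ and let $(F,H,N)$ be a real triple with $(N,F)$ observable. Suppose that $F$ has no eigenvalue in $[-\gamma,\infty)$ and that $NH$ and $\Gamma(\lambda)=N(\lambda E-F)^{-1}H$, $\lambda\geqslant-\gamma$, are P-matrices. Then there is $K$, depending only on the triple and on $\gamma$, with the following property. If on an interval $[t_0,t_1]$
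\[
\dot y=Fy+Hw+d_1,\qquad z:=Ny+d_2\geqslant0,\qquad w\leqslant0,\qquad |d_1|+|d_2|\leqslant\delta,
\]
where $w,d_1,d_2$ are continuous, then
\begin{equation}\label{eq:iss}
|y(t_1)|\leqslant K\big(e^{-\gamma(t_1-t_0)}|y(t_0)|+\delta\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\nu(\lambda)=\lambda+\gamma+1$. The function $\nu\Gamma$ extends continuously to the compact interval $[-\gamma,\infty]$, with the value $NH$ at infinity, and all its values are P-matrices. So each point of this interval has a neighborhood in which $\eta\nu\Gamma>0$ for a constant row $\eta>0$. A finite partition of unity and a rescaling give a smooth row $\eta(\lambda)$, constant for large $\lambda$, such that $\eta\geqslant\mathbf1$ and $\eta\nu\Gamma\geqslant\mathbf1$. Define
\[
\psi(\lambda)=\nu(\lambda)\,\eta(\lambda)\,N(\lambda E-F)^{-1},\qquad\lambda\geqslant-\gamma.
\]
Then
\begin{equation}\label{eq:psi}
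\psi F=\lambda\psi-\nu\eta N,\qquad \nu\eta\geqslant\mathbf 1,\qquad \psi H\geqslant\mathbf1,\qquad \lim_{\lambda\to\infty}\psi(\lambda)=\eta(\infty)N.
\end{equation}

By observability there is a matrix $Y$ such that the spectrum of $F-YN$ lies in the half-plane $\re\lambda<-\gamma-1$. Choose an inner product, with norm $\|\cdot\|$, for which
\[
\langle y,(F-YN)y\rangle\leqslant-(\gamma+1)\|y\|^2 .
\]
Multiplying it by a small constant, we may assume that $\|Y\xi\|\leqslant|\xi|$ and $\|H\xi\|\leqslant|\xi|$ for all $\xi$. Since $\dot y=(F-YN)y+Yz+Hw+d_1-Yd_2$, almost everywhere
\begin{equation}\label{eq:norm}
\frac{d}{dt}\|y\|\leqslant-(\gamma+1)\|y\|+|z|+|w|+K\delta .
\end{equation}

Fix first a large $\Lambda>0$ and then a small $\kappa>0$ so that for all $y$
\[
\big|(\psi(\Lambda)-\eta(\infty)N)y\big|\leqslant\tfrac12\|y\|,\qquad \kappa|\psi'(\lambda)y|\leqslant\|y\|\quad(-\gamma\leqslant\lambda\leqslant\Lambda).
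\]
Put
\[
\lambda(t)=\max\{-\gamma,\ \Lambda-\kappa(t_1-t)\},\qquad W(t)=\psi(\lambda(t))\,y(t)+\|y(t)\|.
\]
By \eqref{eq:psi} and the signs of $z$ and $w$, almost everywhere
\begin{align*}
\frac{d}{dt}(\psi y)&=\dot\lambda\,\psi'y+\lambda\psi y-\nu\eta(z-d_2)+\psi Hw+\psi d_1\\
&\leqslant\|y\|+\lambda\psi y-|z|-|w|+K\delta .
\end{align*}
Adding \eqref{eq:norm} and using $\lambda(t)\geqslant-\gamma$, we obtain $\dot W\leqslant\lambda(t)W+K\delta$. For every $t\leqslant t_1$ the integral of $\lambda(\cdot)$ over $[t,t_1]$ is at most $-\gamma(t_1-t)+(\Lambda+\gamma)^2/(2\kappa)$. Therefore
\[
W(t_1)\leqslant K\big(e^{-\gamma(t_1-t_0)}|W(t_0)|+\delta\big),\qquad |W(t_0)|\leqslant K|y(t_0)|.
\]
On the other hand, $\lambda(t_1)=\Lambda$ and $\eta(\infty)Ny=\eta(\infty)(z-d_2)\geqslant-K\delta$. Thus $W(t_1)\geqslant\frac12\|y(t_1)\|-K\delta$, and \eqref{eq:iss} follows.
\end{proof}

\section{Sufficient conditions for capture}

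In this section we suppose that
\begin{equation}\label{eq:hyp}
\lambda_*<0,\quad\text{and either } b=0 \text{ or } \phi>0 \text{ on }(0,\infty).
\end{equation}
Here a constant depends on the gains only if it carries the subscript $\alpha$.

Put $\beta=\|b\|_\infty$, and let $0<\delta<r\leqslant\ell$, $\ell\geqslant\beta$. For $\sigma\in\{-1,0,1\}^m$ define the \emph{cell}
\[
Z_\sigma=\{x:\ |s_i(x)|\leqslant\delta\ \text{ if }\sigma_i=0,\quad \sigma_js_j(x)\geqslant\ell\ \text{ if }\sigma_j\ne0\}.
\]
The cells are closed and pairwise disjoint.

\begin{lemma}\label{lem:cell}
Under \eqref{eq:hyp} one can choose $\delta$ and $\ell$, independent of the gains and with $\phi(\ell)>0$, so that the following holds. If a trajectory lies in $Z_\sigma$, $\sigma\neq0$, on $[t_0,t_1]$, then
\begin{equation}\label{eq:dwell}
t_1-t_0\leqslant K\ln(2+|x(t_0)|).
\end{equation}
If \textup{(O2)} holds, then for each $\gamma\in(0,|\lambda_*|)$ one also has
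\begin{equation}\label{eq:decay}
|x(t_1)|\leqslant K_\gamma\big(e^{-\gamma(t_1-t_0)}|x(t_0)|+1\big).
\end{equation}
\end{lemma}

\begin{proof}
Use \eqref{eq:red} with $I=\{i:\sigma_i=0\}$, and put $\Sigma=\diag(\sigma_j)_{j\in J}$. In the cell,
\[
\Sigma C_Jx\geqslant0,\qquad \Sigma u_J\leqslant0,\qquad |C_Ix|\leqslant m(\delta+\beta).
\]
Pass to the quotient of $\ker C_I$ by the unobservable subspace of $(N,F)$. This changes neither $\Gamma$ nor $NH$ and creates no new eigenvalues. Conjugation by $\Sigma$ preserves principal minors. So, by Lemma \ref{lem:alg}, Lemma \ref{lem:sweep} applies to the quotient of the triple $(F,H\Sigma,\Sigma N)$ for every $\gamma\in(0,|\lambda_*|)$. With $\gamma_0=|\lambda_*|/2$ it gives
\[
\ell-\beta\leqslant|C_Jx(t_1)|\leqslant K_0\big(e^{-\gamma_0(t_1-t_0)}|x(t_0)|+\delta+\beta\big),
\]
where $K_0\geqslant1$ depends only on $A,B,C$.

If $b=0$, take $\ell=r$ and $\delta=r/(2K_0)$. Otherwise take $\delta=r/2$ and $\ell$ large. In both cases $\phi(\ell)>0$ and $\ell-\beta>K_0(\delta+\beta)$, which yields \eqref{eq:dwell}. Under (O2) the unobservable subspace is zero, and \eqref{eq:decay} follows from \eqref{eq:iss} and \eqref{eq:split}.
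\end{proof}

\begin{theorem}\label{th:upper}
Let \textup{(D)} and \eqref{eq:hyp} hold. There are $\alpha_*$ and $K$, with $K/\alpha_*\leqslant\varepsilon$, such that for all gains with $\ua\geqslant\alpha_*$ the following is true.

\textup{1)} Every trajectory satisfies $\|s(x(t))\|_\infty\leqslant K/\ua$ from some moment on, or else tends to the origin.

\textup{2)} If $b=0$, the first alternative always holds, and $T(R)\leqslant K_\alpha\ln(2+R)$.

\textup{3)} If $b=0$ and \textup{(O2)} holds, then $\limsup_{R\to\infty}T(R)/\ln R\leqslant1/|\lambda_*|$.
\end{theorem}

\begin{proof}
Fix $\delta,\ell$ from Lemma \ref{lem:cell}. Put $\theta_i=\alpha_i\phi(s_i)$, so that $u=-|x|\theta$ and $\dot s=CAx-|x|D\theta$.

\emph{Step 1: a bounded Lyapunov function.} Scale the matrix $P$ from (D) so that $\theta^\top PD\theta\geqslant2|\theta|^2$ for all $\theta$. Choose $L\geqslant1$ with $|\theta^\top PCAx|\leqslant L|\theta||x|$ for all $\theta,x$. Consider the function of Persidskii type (see \cite{KB})
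\[
V=\sum_{i=1}^mp_iV_i,\qquad V_i=\alpha_i\Phi(s_i),\qquad 0\leqslant V\leqslant \overline V_\alpha:=\Phi(\infty)\sum_{i=1}^m p_i\alpha_i .
\]
Let $\Omega=\{x:|\theta|\leqslant L\}$. Outside $\Omega$ one has
\[
\dot V=\theta^\top PCAx-|x|\,\theta^\top PD\theta\leqslant-|x||\theta|^2,
\]
and also $|\dot x|\leqslant K|x||\theta|$ and $|\dot V_i|=|\theta_i\dot s_i|\leqslant K|x||\theta|^2$. Hence
\begin{equation}\label{eq:diss}
|x|+|\dot x|+\sum_{i=1}^m|\dot V_i|\leqslant-K_1\dot V\qquad\text{outside }\Omega .
\end{equation}

\emph{Step 2: leaving a cell decreases $V$.} Let $\ua\min\{\phi(\delta),\phi(\ell)\}>L$. Then on $\Omega$ no $|s_i|$ lies in $[\delta,\ell]$. So $\Omega$ is the union of the sets $\Omega_\sigma=\Omega\cap Z_\sigma$, and on $\Omega_\sigma$ the inequalities defining $Z_\sigma$ are strict. By the properties of the profile, on $\Omega_\sigma$
\begin{equation}\label{eq:core}
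0\leqslant V_i\leqslant|s_i||\theta_i|\leqslant rL\quad(\sigma_i=0),\qquad 0\leqslant\alpha_j\Phi(\infty)-V_j\leqslant kL\quad(\sigma_j\neq0).
\end{equation}
Thus the oscillation of $V$ on $\Omega_\sigma$ is at most $\omega=(r+k)L\sum_ip_i$, a number independent of the gains.

Put $c_1=\min\{\Phi(\delta),\Phi(\infty)-\Phi(\ell)\}>0$ and require
\[
c_1\ua-(r+k)L\geqslant K_1(\omega+1).
\]
Let $x(t_0)\in\Omega_\sigma$. Suppose that there is a first moment $t_1>t_0$ at which an inequality defining $Z_\sigma$, say the $i$-th one, becomes an equality. Let $t'$ be the last moment in $[t_0,t_1]$ with $x(t')\in\Omega$. Then $x(t')\in\Omega_\sigma$, so $V(t')\leqslant V(t_0)+\omega$. By \eqref{eq:core}, $|V_i(t_1)-V_i(t')|\geqslant c_1\ua-(r+k)L$. Integration of \eqref{eq:diss} gives $V(t_1)\leqslant V(t')-\omega-1$. Consequently
\begin{equation}\label{eq:drop}
V(t_1)\leqslant V(t_0)-1 .
\end{equation}

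Divide the time axis into alternating \emph{passages} and \emph{stays}, starting with a passage, possibly of zero length. A passage lasts until the trajectory meets $\Omega$, say at a point of $\Omega_\sigma$. The following stay lasts until an inequality defining $Z_\sigma$ becomes an equality. The function $V$ does not increase on passages, and \eqref{eq:drop} holds for each finished stay. So there are at most $\overline V_\alpha+1$ stays and at most $\overline V_\alpha+1$ passages. On each passage \eqref{eq:diss} gives
\begin{equation}\label{eq:pass}
\int(|x|+|\dot x|)\,dt\leqslant K_1\overline V_\alpha .
\end{equation}

\emph{Step 3: a trajectory meeting $\Omega_0$ is captured.} On $\Omega_0$ one has $|s_i|\leqslant L/(c_0\alpha_i)$, and so
\[
V\leqslant v_\alpha:=\frac{L^2}{c_0\ua}\sum_ip_i .
\]
At any point where some $|s_i|\geqslant r$, in particular on the other sets $\Omega_\sigma$, one has $V\geqslant\ua\,\Phi(r)\min_ip_i$. For large $\ua$ this exceeds $2v_\alpha$. Then the set $\{v_\alpha<V\leqslant2v_\alpha\}$ does not meet $\Omega$, so $\dot V\leqslant0$ there, and the set $\{V\leqslant v_\alpha\}$ is forward invariant. On the latter set $|s_i|<r$ and $p_i\alpha_ic_0s_i^2/2\leqslant v_\alpha$, that is, $\|s\|_\infty\leqslant K/\ua$. Fix $\alpha_*$ so that all the above requirements hold for $\ua\geqslant\alpha_*$ and $K/\alpha_*\leqslant\varepsilon$.

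\emph{Step 4: conclusion.} Let $t_*\in[0,\infty]$ be the first moment at which the trajectory meets $\Omega_0$. Then $\tau(x_0)\leqslant t_*$. The stays before $t_*$ take place in cells with $\sigma\ne0$ and are finite by \eqref{eq:dwell}. So if $t_*=\infty$, the last passage is infinite, and \eqref{eq:pass} implies $x(t)\to0$. This proves 1).

Let $b=0$. On a passage $L\leqslant|\theta|\leqslant K_\alpha|x|$, so by \eqref{eq:pass} its length is at most $K_\alpha$. In particular, $t_*<\infty$. The function $g=\ln(2+|x|)$ satisfies $\dot g\leqslant K_\alpha$. A passage or a stay which starts at $t_0<t_*$ lasts at most $K_\alpha g(t_0)$, and therefore multiplies $g$ by a bounded factor. The number of these intervals is bounded, so $t_*\leqslant K_\alpha g(0)$. This proves 2).

Suppose also that (O2) holds, and let $0<\gamma<|\lambda_*|$. Passages have bounded length and bounded displacement. So an estimate of form \eqref{eq:decay}, with a constant depending on the gains, holds on them as well. Composing a bounded number of such estimates, we obtain
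\[
|x(t)|\leqslant K_{\alpha,\gamma}\big(e^{-\gamma t}|x_0|+1\big),\qquad0\leqslant t\leqslant t_* .
\]
Let $|x_0|\leqslant R$, $R\geqslant1$ and $t=\gamma^{-1}\ln R$. Then either $t_*\leqslant t$ or $|x(t)|\leqslant2K_{\alpha,\gamma}$. Hence
\[
T(R)\leqslant\gamma^{-1}\ln R+T(2K_{\alpha,\gamma}),
\]
where the last term is finite by 2). The number $\alpha_*$ does not depend on $\gamma$, so letting $\gamma\uparrow|\lambda_*|$ proves 3).
\end{proof}

\begin{remark}
For $b\neq0$ the origin is an equilibrium of \eqref{eq:sys} lying off the surface. So the second alternative in statement 1) cannot be omitted.
\end{remark}

\section{Trajectories avoiding the layer and the exact capture time}

We now show that the root $\lambda_*$ produces trajectories which stay outside the layer. This is so even for a root of $\Delta_M$, although the corresponding ideal motion lies on the surface itself. In that case one of the controls works on the decreasing part of its profile.

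\begin{theorem}\label{th:lower}
Let \textup{(D)} and \textup{(O1)} hold, and let $b$ be arbitrary. There is $\alpha_*$ such that for all gains with $\ua\geqslant\alpha_*$ and every $\mu<\lambda_*$ there is $R_0>0$ with the following property. For each $R>R_0$ some trajectory of \eqref{eq:sys} satisfies
\begin{equation}\label{eq:slow}
\|s(x(t))\|_\infty>r,\qquad \tfrac12Re^{\lambda_*t}\leqslant|x(t)|\leqslant2Re^{\lambda_*t}
\end{equation}
at all $t\geqslant0$ such that $Re^{\mu t}>R_0$.
\end{theorem}

\begin{proof}
Since $\lambda_*$ is a root of one of the polynomials $\Delta_I$, there is a real pair $(v,w)\neq0$ with
\[
(\lambda_*E-A)v=Bw,\qquad w_i\,C_iv=0,\quad i=\overline{1,m}.
\]
The matrix $B$ is injective, so $v\ne0$, and we normalize $|v|=1$. Put $I=\{i:C_iv=0\}$, $J=M\setminus I$ and use the notation of \eqref{eq:red}. Then $w_J=0$, and
\[
Fv=\lambda_*v,\qquad C_IAv=-D_{II}w_I .
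\]
If $J=\emptyset$, then $w\ne0$ by (O1). Take any $\alpha_*>\|w\|_\infty/\phi(r)$ and fix the gains. In this proof constants may depend on them. The statement becomes stronger when $\mu$ increases, so we may assume that $F-\mu E$ has no eigenvalue on the imaginary axis.

For $i\in I$ choose $\bar s_i$ with $\alpha_i\phi(\bar s_i)=-w_i$ and $|\bar s_i|<r$, with one exception. If $J=\emptyset$, then for one index with $w_i\neq0$ take instead the solution with $|\bar s_i|>r$. The matrix $S=\diag(\alpha_i\phi'(\bar s_i))_{i\in I}$ is invertible.

The matrix $D_{II}S$ has no eigenvalue on the imaginary axis. Indeed, let $D_{II}Sa=\mathrm i\omega a$ with $a\ne0$ and real $\omega$. Then
\[
(Sa)^*P_{II}D_{II}(Sa)=\mathrm i\omega\,a^*SP_{II}a .
\]
The left-hand side has positive real part, while the right-hand side is imaginary.

Put $\rho(t)=Re^{\mu t}$ and introduce the coordinates
\[
\xi=\frac{y-Re^{\lambda_*t}v}{\rho(t)},\qquad \zeta=s_I-\bar s
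\]
(the coordinate $\zeta$ is absent if $I=\emptyset$). For each $t$ the map $x\mapsto(\xi,\zeta)$ is an affine bijection. For $x\neq0$ the system takes the form
\begin{equation}\label{eq:block}
\dot\xi=(F-\mu E)\xi+q_1,\qquad \dot\zeta=|x|\big(-D_{II}S\zeta+q_0(\zeta)+q_2\big),
\end{equation}
where $q_0(\zeta)=o(|\zeta|)$ as $\zeta\to0$, and
\[
q_1=\frac{Hu_J+d_1}{\rho},\qquad q_2=C_IA\Big(\frac{x}{|x|}-v\Big)+\frac{D_{IJ}u_J}{|x|}.
\]
Split $\xi=\xi^++\xi^-$ and $\zeta=\zeta^++\zeta^-$ along the unstable and stable subspaces of $F-\mu E$ and $-D_{II}S$ respectively. Choose inner products in these subspaces so that, for some $c_2>0$, the quadratic forms of the two operators are at least $c_2\|\cdot\|^2$ on the unstable subspaces and at most $-c_2\|\cdot\|^2$ on the stable ones. Consider the box
\[
\|\zeta^\pm\|\leqslant\epsilon_1,\qquad\|\xi^\pm\|\leqslant\epsilon_2,\qquad\text{where }0<\epsilon_1,\epsilon_2\leqslant1,
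\]
on the time interval $\mathcal T=\{t\geqslant0:\rho(t)>R_0\}$.

On $\mathcal T$ one has $Re^{\lambda_*t}\geqslant\rho(t)>R_0$. So in the box \eqref{eq:split} gives
\begin{equation}\label{eq:ray}
\Big|\frac{x}{Re^{\lambda_*t}}-v\Big|\leqslant K\big(\epsilon_2+R_0^{-1}\big).
\end{equation}
If $\epsilon_2$ and $R_0^{-1}$ are small, it follows that $|s_j|\geqslant c|x|$ for $j\in J$. Then $|u_j|\leqslant c^{-1}\alpha_j|s_j\phi(s_j)|\leqslant K$. The vector $C_Ix$, and with it $d_1$, is bounded in the box as well. Therefore
\[
|q_1|\leqslant KR_0^{-1},\qquad|q_2|\leqslant K\big(\epsilon_2+R_0^{-1}\big),
\]
with $K$ independent of $\epsilon_1,\epsilon_2,R_0,R$.

Now choose $\epsilon_1$ small, then $\epsilon_2$ small, and then $R_0$ large, so that in the box
\[
\|q_0^\pm\|+\|q_2^\pm\|<c_2\epsilon_1,\qquad\|q_1^\pm\|<c_2\epsilon_2 .
\]
We can also ensure \eqref{eq:slow} in the box. The bounds on $|x|$ follow from \eqref{eq:ray}. The bound on $s$ follows from $|s_j|\geqslant c|x|$ if $J\ne\emptyset$, and from the choice of $\bar s$ and the smallness of $\epsilon_1$ if $J=\emptyset$.

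It remains to find a trajectory which stays in the box. We use Wa\.zewski's retract argument (see \cite{Hartman}, Chapter X). By \eqref{eq:block}, at a point of the box where $\|\xi^+\|$ or $\|\zeta^+\|$ takes its largest allowed value, this norm has a positive derivative. Where $\|\xi^-\|$ or $\|\zeta^-\|$ does so, it has a negative derivative. Let
\[
\mathcal B=\{\|\xi^+\|\leqslant\epsilon_2\}\times\{\|\zeta^+\|\leqslant\epsilon_1\}.
\]
This convex body has positive dimension, since $\lambda_*>\mu$. A trajectory leaves the box exactly when $(\xi^+,\zeta^+)$ first reaches $\partial\mathcal B$. It does so transversally, so the exit moment depends continuously on the initial point.

Take the initial points with $\xi^-=0$, $\zeta^-=0$ and $(\xi^+,\zeta^+)\in\mathcal B$. Suppose that each of their trajectories leaves the box at a moment of $\mathcal T$. Then the value of $(\xi^+,\zeta^+)$ at the exit moment defines a continuous map $\mathcal B\to\partial\mathcal B$ which is the identity on $\partial\mathcal B$. No such retraction exists. Hence some trajectory stays in the box on the whole of $\mathcal T$.
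\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $\phi$ be a fading profile, $b=0$, $0<\varepsilon<r$, and let \textup{(D)} and \textup{(O1)} hold. There is $\alpha_*$ such that for all gains $\alpha_i\geqslant\alpha_*$, $i=\overline{1,m}$, the following is true.

\textup{a)} If $\lambda_*<0$, then every trajectory is captured, and
\[
\frac1{|\lambda_*|}\leqslant\liminf_{R\to\infty}\frac{T(R)}{\ln R}\leqslant\limsup_{R\to\infty}\frac{T(R)}{\ln R}<\infty .
\]
If \textup{(O2)} holds as well, then
\[
\lim_{R\to\infty}\frac{T(R)}{\ln R}=\frac1{|\lambda_*|}.
\]

\textup{b)} If $\lambda_*=0$, then $T(R)/\ln R\to\infty$, the value $T(R)=\infty$ being allowed.

\textup{c)} If $\lambda_*>0$, then some trajectory grows like $e^{\lambda_*t}$ and never enters the layer.

In particular, $T(R)=O(\ln R)$ if and only if condition \eqref{eq:crit} holds.
\end{theorem}

\begin{proof}
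Statement c) is Theorem \ref{th:lower} with $\mu=0$. If $\mu<\lambda_*\leqslant0$, the same theorem gives $T(2R)\geqslant|\mu|^{-1}\ln(R/R_0)$ for $R>R_0$. So the lower limit of $T(R)/\ln R$ is at least $1/|\mu|$. Letting $\mu\uparrow\lambda_*$, we obtain b) and the lower bound in a). The rest is Theorem \ref{th:upper}.
\end{proof}

\begin{remark}
For $\lambda_*=0$ the matrices alone do not decide whether all trajectories are captured. In the scalar system $\dot x=-\alpha|x|\phi(x)$, $s=x$, all of them are captured if $\phi(\xi)=\xi e^{-|\xi|}$, whereas for a compactly supported profile all distant points are equilibria. Note also that the theorem concerns the worst initial point. It makes no claim about the size of the set of such points.
\end{remark}

\medskip
\noindent{\bf Example 1.} Consider the unstable focus
\[
\dot x_1=x_1-x_2+u,\qquad\dot x_2=x_1+x_2,\qquad s=x_1+cx_2,
\]
with control \eqref{eq:u1} and a large gain. Here $CB=1$, the pair $(C,A)$ is observable, and
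\[
\Delta_\emptyset=(\lambda-1)^2+1,\qquad\Delta_{\{1\}}=\lambda-1+c,\qquad\lambda_*=1-c .
\]
For $c>1$ one fixed gain captures all trajectories, and $T(R)\sim\ln R/(c-1)$. This is a counterexample to the remark from \cite{Fominyh} mentioned in the Introduction. For $c<1$ some trajectory never enters the layer, although every nonzero free motion crosses the line $s=0$ infinitely often.

For the system of Example 2 in \cite{Fominyh} that remark is correct when the gains are large. There $CB$ is diagonal with positive entries, $(C,A)$ is observable, and $A$ has the eigenvector $(1,1,4)^\top$ with eigenvalue $2$. So $\lambda_*\geqslant2$, and Theorem \ref{th:lower} applies with $\mu=0$.

\section{Choice of the surface $s(x)=0$}

Now let only $A$ and $B$ be given, with $\operatorname{rank}B=m$, and let $b=0$. Denote by $\lambda_A$ the largest real eigenvalue of $A$, and put $\lambda_A=-\infty$ if there is none. Clearly $\lambda_*\geqslant\lambda_A$ for every $C$ satisfying (D). It turns out that the other $2^m-1$ polynomials add no obstruction.

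\begin{theorem}\label{th:design}
Let $\operatorname{rank}B=m$ and let $\mu>\lambda_A$ be real. Let $Y$ be the principal square root of $\mu E-A$, and let $Q$ be the symmetric solution of $QY+Y^\top Q=E$. Then the matrix
\[
C=B^\top QY
\]
satisfies \textup{(D)} and gives $\lambda_*<\mu$. In particular, if $A$ has no nonnegative real eigenvalue, then for the surface obtained with $\mu=0$, any fading profile and all sufficiently large gains, every trajectory is captured and $T(R)=O(\ln R)$.
\end{theorem}

\begin{proof}
A real matrix with no eigenvalue in $(-\infty,0]$ has a unique square root with spectrum in the open right half-plane, and this root is real (\cite{Higham}, Theorem 1.29). So $Y$ and $Q$ are well defined, and $\xi^\top QY\xi=\frac12\xi^\top\xi$ for all real $\xi$. Hence $w^\top CBw=\frac12(Bw)^\top Bw>0$ for $w\ne0$, which is (D) with $P=E$.

Let $\lambda=\mu+t$, $t\geqslant0$. The matrix $\lambda E-A=tE+Y^2$ is invertible. For $w\neq0$ put $\xi=(tE+Y^2)^{-1}Bw\neq0$. Then
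\[
w^\top G(\lambda)w=(t\xi+Y^2\xi)^\top QY\xi=\tfrac12\big(t\,\xi^\top\xi+(Y\xi)^\top Y\xi\big)>0 .
\]
So $G(\lambda)$ is a P-matrix, and no $\Delta_I$ vanishes on $[\mu,\infty)$. The last claim follows from Theorem~\ref{th:upper}, which does not require observability.
\end{proof}

Capture by the layer does not by itself make the state small. For this the sliding motion should be stable.

\begin{corollary}\label{cor:stab}
Let $b=0$, let \textup{(D)} hold, and suppose that $\lambda_*<0$ and $\Delta_M$ is Hurwitz. Then for all sufficiently large gains every trajectory satisfies
\[
\limsup_{t\to\infty}|x(t)|\leqslant K/\ua,
\]
where $K$ depends neither on the gains nor on the trajectory. If $m=1$, the pair $(A,B)$ is controllable and $\lambda_A<0$, then a surface with these properties exists.
\end{corollary}

\begin{proof}
Take $I=M$ in \eqref{eq:red}. The operator $F$ is stable by Lemma \ref{lem:alg}, and eventually $|Cx|+|d_1|\leqslant K/\ua$ by Theorem \ref{th:upper}. The bound follows from the variation of constants formula and \eqref{eq:split}.

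For a controllable pair with $m=1$, the linear map $C\mapsto\Delta_M=C\operatorname{adj}(\lambda E-A)B$ is injective, and hence is onto the polynomials of degree at most $n-1$. Choose $C$ with $\Delta_M=(\lambda+1)^{n-1}$. Then $CB=1$ and $\lambda_*<0$.
\end{proof}

With two inputs, stable sliding and global capture may be incompatible. The obstruction comes from the partial sliding motions.

\medskip
\noindent{\bf Example 2.} Let $a>0$, $n=4$, $m=2$. In complex notation consider the system
\[
\dot z_1=(a+\mathrm i)z_1+u_1+\mathrm iu_2,\qquad\dot z_2=(a+\mathrm i)z_2+z_1 .
\]
Its matrix has no real eigenvalue. We claim that a matrix $C$ satisfying (D), with $\lambda_*<0$ and $\Delta_M$ Hurwitz, exists if and only if $a<1$.

Every $C$ can be written as $s_1=\re(c_{11}z_1+c_{12}z_2)$, $s_2=\im(c_{21}z_1+c_{22}z_2)$ with complex coefficients. For real $t=\lambda-a$ put
\[
f_j(t)=c_{j1}(t-\mathrm i)+c_{j2}=(p_jt-q_j)-\mathrm i(g_jt+h_j),\qquad j=1,2 .
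\]
The real numbers $p_j,q_j,g_j,h_j$ are arbitrary. With $\chi_j=f_j/(t-\mathrm i)^2$ one has
\[
G=\begin{pmatrix}\re\chi_1&-\im\chi_1\\ \im\chi_2&\re\chi_2\end{pmatrix},\qquad\Delta_\emptyset=(t^2+1)^2,
\]
and so
\begin{align*}
\Delta_{\{j\}}&=(p_jt-q_j)(t^2-1)+2t(g_jt+h_j),\\
\Delta_M&=(p_1t-q_1)(p_2t-q_2)+(g_1t+h_1)(g_2t+h_2).
\end{align*}

Let $a\geqslant1$, and suppose that (D) holds and $\lambda_*\leqslant0$. Then $p_j>0$, and $\Delta_{\{j\}}\geqslant0$ at $t=0,\pm1$. This gives $q_j\geqslant0$ and $g_j\geqslant|h_j|$. The derivative of $\Delta_M$ at $t=-1$, that is, at $\lambda=a-1\geqslant0$, equals
\[
-2p_1p_2-p_1q_2-p_2q_1-2g_1g_2+g_1h_2+g_2h_1<0 .
\]
But a Hurwitz polynomial with positive leading coefficient is nondecreasing on $[0,\infty)$. Thus every surface with (D) and stable sliding has $\lambda_*>0$. Condition (O1) holds trivially, so for large gains there is an unbounded trajectory.

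Let $a<1$. Take $q_j=g_j=1$, $h_j=h\in(a,1)$ and $p_j=p>0$. Then $D+D^\top=2pE$. The polynomial
\[
\Delta_{\{j\}}=pt(t^2-1)+t^2+2ht+1
\]
is positive for $t\geqslant-1$ if $p<1-h^2$. The roots of $\Delta_M=(pt-1)^2+(t+h)^2$ are nonreal, with $\re t=(p-h)/(1+p^2)$, which is less than $-a$ for small $p$. The claim is proved.

\begin{remark}
The system of Example 2 is controllable by the input $u_1$ alone. By Corollary \ref{cor:stab}, for every $a$ one fading control brings all its trajectories to a prescribed neighborhood of the origin. For $a\geqslant1$, two such controls with large gains cannot even keep all trajectories bounded, for any surface through the origin with (D) and stable sliding.
\end{remark}

\end{document}
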